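\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\Jn}{J^{\mathrm{near}}}

\begin{document}
\title{The Exact Order of the Rounding Loss\\ in a Scalar Drift--Variance Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of implementing the optimal feedback of a scalar diffusion
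with finitely many actions. Miao recently bounded by $O(\Delta^2)$ both the loss
from restricting the control to a set of mesh $\Delta$ and the further loss from
rounding the continuous feedback to that set. We determine both losses up to
constants. We assume that the coefficients are smooth and time independent, that
the variance is a positive, increasing, uniformly convex function of the drift
rate, and that the terminal cost $G$ is regular and uniformly convex with
$(G'/G'')'>0$. For every finite action set containing the endpoints of the
control interval, the restriction loss is then comparable to the sum of the
cubed gaps. The loss of the best time-independent rounding rule is comparable to
the \emph{square} of that sum, and an explicit rule attains this order. Nearest
rounding loses $O(\Delta^4)$, while no such set with $N$ gaps and no such rule
loses less than $cN^{-4}$. Without the condition on $G'/G''$, nearest rounding
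loses $O(\Delta^3)$. This exponent cannot be raised, even if $(G'/G'')'$ is
positive except at one point.
\end{abstract}

\section{Introduction}
We consider a scalar diffusion whose drift and variance are set by one control
parameter, of which only finitely many values are available. A common way to
operate such a system is to optimize over the whole control interval and then
round the resulting feedback. Two losses arise. The \emph{restriction loss} is
the difference between the finite-action and continuous-action values, and no
policy avoids it. The \emph{rounding loss} is the excess cost of the rounded
feedback over the finite-action value. It measures what is gained by solving the
finite problem itself.

Miao \cite[Proposition~5.3]{Miao} proved that both losses are $O(\Delta^2)$ for
nearest rounding to a set of mesh $\Delta$. To our knowledge this is the best
available estimate for the model. Its proof bounds the sum of the two losses,
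and no lower bound is given. The same paper shows that a shape condition on the
terminal cost makes the ratio $v_x/v_{xx}$ increasing, but does not use this
fact for the rates. Its experiments hint at a faster rate: two successive
halvings of the mesh divide the reported rounding loss by $11.3$ and by $15.2$.

Related work addresses other comparisons. Saldi, Linder, and Y\"uksel \cite{SLY}
compare a quantized policy with the unquantized one in discrete time, with upper
bounds and a lower-bound example. The second-order size of a mean-square
quantization error is classical \cite{GN}. Under a margin condition, a plug-in
decision has a loss of higher order than the error in its input; see \cite{AT}
for classification and \cite{HKU} for reinforcement learning. Our upper bounds
use that idea. It gives no lower bound, and rounding can in fact be exactly
optimal, as in the converter problems of \cite{OM}. Finally, Miao and Bai
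\cite{MB} prove strict monotonicity of the unsaturated continuous feedback in a
linear--quadratic model with an interval constraint.

There are two obstacles to a sharp result. The finite-action Hamiltonian is a
small perturbation of the continuous one, but it oscillates on the scale of the
mesh, and the switching points depend on second derivatives of the value. In
addition, a rounding rule may be tuned to the problem, so it can absorb any
constant displacement of the switching levels. A lower bound must show that
these levels move in time, for every action set.

The first contribution is a square law, proved for time-independent coefficients
with a strictly convex drift--variance trade-off and under the shape condition
(Assumption~\ref{ass}). Let $\sigma$ be the sum of the cubed gaps of an action
set containing both endpoints. The restriction loss is comparable to $\sigma$.
Every time-independent rounding rule loses at least $c\sigma^2$, and an explicit
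rule loses at most $C\sigma^2$.

The second contribution, in the same setting, is a two-sided estimate for every
rule that places one cut in each gap. It shows that nearest rounding on a
uniform grid has exact order $\Delta^4$. Thus, in this setting, the first
exponent of \cite{Miao} is sharp, and the second improves from two to four and
no further.

The third contribution identifies the role of the shape condition. Without it,
nearest rounding loses $O(\Delta^3)$. We construct terminal costs that violate
the condition at a single point and whose exponents come arbitrarily close to
three.

Section~\ref{sec:model} states the results. Sections~\ref{sec:angle}
and~\ref{sec:curves} reduce the rounding loss to the motion of switching curves
and prove the main theorem. Section~\ref{sec:scope} examines the assumptions,
and Section~\ref{sec:bench} returns to the benchmark of \cite{Miao}. The three
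longer analytical proofs are in the appendices.

\section{Formulation, assumptions, and main results}\label{sec:model}
Fix a horizon $T>0$, an initial state $x_0$, and an interval
$U=[\underline u,\overline u]$. For a closed set $V\subset U$ and time to go
$\tau$, let
\[
 v^V(\tau,x)=\inf\E\,G(X_\tau),\qquad
 dX_s=-\beta(u_s)\,ds+\sqrt{a(u_s)}\,dB_s,\quad X_0=x,
\]
where the infimum runs over weak systems with $V$-valued progressive controls.
Put $A=a/2$ and $\kappa=A'/\beta'$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\beta,a\in C^\infty(U)$, and $a$, $a'$, $\beta'$, $\kappa'$ are positive
on $U$.
\item $G\in C^4(\R)$, $\inf G''>0$, and $G''$, $G'''$, $G''''$ are bounded.
\item $R_G:=G'/G''$ satisfies $R_G'>0$ on $\R$.
\end{enumerate}
\end{assumption}
Parts (i) and (ii) are in force everywhere except in Remark~\ref{rem:actuator}.
Part (iii) is a pointwise form of the shape condition of \cite{Miao}, and we say
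where it is used.

Define
\[
 L^u=A(u)\partial_{xx}-\beta(u)\partial_x,\qquad
 \ell(u,r)=A(u)-\beta(u)r,\qquad h^V(r)=\min_{u\in V}\ell(u,r).
\]
By dynamic programming and the regularity theory of concave uniformly parabolic
equations \cite{FS,K87,Wang}, $v^V$ has quadratic growth, belongs to
$C^{1,2}([0,\infty)\times\R)$, and solves $v^V_\tau=\min_{u\in V}L^uv^V$. Let
$u^V(\tau,x)$ be the smallest minimizer, and write
\[
 z^V=v^V_\tau,\qquad p^V=v^V_x,\qquad q^V=v^V_{xx},\qquad R^V=p^V/q^V.
\]
We shall see that $q^V>0$, so that $z^V=q^Vh^V(R^V)$. \emph{When $V=U$ we omit
the superscript}, write $u^c$ for the minimizer, and put $L=L^{u^c}$. Since
$\partial_u\ell=\beta'(\kappa-r)$, we have
$u^c=\kappa^{-1}(\Pi_{\kappa(U)}R)$, where $\Pi$ denotes projection onto an
interval.

A \emph{menu} is a set $V=\{\underline u=u_0<\dots<u_N=\overline u\}$. Put
\[
 \delta_k=u_k-u_{k-1},\qquad \Delta=\max_k\delta_k,\qquad
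 \sigma=\sum_{k=1}^N\delta_k^3,
\]
so that $\Delta^3\le\sigma\le|U|\Delta^2$. A \emph{rounding rule} is any Borel
map $Q:U\to V$. It may depend on all the data, including $G$, $T$, and $x_0$,
but the same map is used at all times. Let $J^Q$ be the expected cost of the
feedback $Q(u^c)$ from $(T,x_0)$, under any weak solution of the closed-loop
equation. A \emph{threshold rule} has one cut $t_k\in(u_{k-1},u_k)$ in each gap.
It sends $[u_{k-1},t_k)$ to $u_{k-1}$ and $(t_k,u_k]$ to $u_k$, with either
choice at $t_k$. Nearest rounding cuts at the midpoints $\hat t_k$, and its cost
is $\Jn$.

The normalized cost rate of using $u$ when $t$ is optimal is
\begin{equation}\label{eq:D}
 D(u,t)=\ell(u,\kappa(t))-\ell(t,\kappa(t))
 =\int_t^u\beta'(s)\bigl(\kappa(s)-\kappa(t)\bigr)\,ds\asymp(u-t)^2 .
\end{equation}
Let $t_k^*$ be the solution in $(u_{k-1},u_k)$ of
\begin{equation}\label{eq:tstar}
 \frac{D(u_{k-1},t)}{a(u_{k-1})}=\frac{D(u_k,t)}{a(u_k)} .
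\end{equation}
It exists and is unique, because the left side increases from zero and the right
side decreases to zero. Throughout, $c$, $C$, and the constants implicit in
$\asymp$ are positive and depend only on $U,\beta,a,G,T,x_0$. They never depend
on $V$ or $Q$. In the next three statements, values are taken at $(T,x_0)$.

\begin{theorem}[Square law]\label{thm:main}
Under Assumption~\ref{ass}, the following hold for every menu $V$.
\begin{enumerate}[label=(\alph*)]
\item $v^V-v\asymp\sigma$.
\item Every rounding rule satisfies $J^Q-v^V\ge c\,\sigma^2$.
\item Every threshold rule satisfies
\[
 J^Q-v^V\asymp\sigma^2+\sum_{k=1}^N\delta_k\,(t_k-t_k^*)^2 .
\]
\end{enumerate}
In particular, $\inf_Q(J^Q-v^V)\asymp(v^V-v)^2$.
\end{theorem}

\begin{corollary}[Fourth order]\label{cor}
Under Assumption~\ref{ass}, every menu with $N$ gaps satisfies
\[
 cN^{-4}\le\inf_Q\,(J^Q-v^V)\le\Jn-v^V\le C\sum_k\delta_k^5\le C\Delta^4 .
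\]
For equally spaced menus, $v^V-v\asymp\Delta^2$ and $\Jn-v^V\asymp\Delta^4$.
\end{corollary}

\begin{theorem}[Third order without the shape condition]\label{thm:three}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{ass}(i)--(ii), every menu satisfies
$\Jn-v^V\le C\Delta^3$.
\item Let $U=[1,3]$, $\beta(u)=u$, and $a(u)=2u^3/3$. For every odd $n\ge7$
there is a smooth $G$ satisfying (ii), with $R_G'>0$ except at one point, such
that
\[
 \Jn-v^V\ge c\,\Delta^{3+6/n}
\]
for the equally spaced menus with $N$ odd and sufficiently large.
\end{enumerate}
\end{theorem}

\section{Uniform derivative bounds and the angular coordinate}\label{sec:angle}

\subsection{Linear estimates}
Let $S=(0,T)\times\R$, and let $\norm{\cdot}_n$ be the norm of $L^n(S)$. The
space $W^{1,2}_n$ involves one time derivative and two space derivatives. Recall
that $W^{1,2}_2(S)$ embeds in $C([0,T];H^1(\R))$ and in a H\"older space. Let
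$\mathcal W$ consist of the functions whose $W^{1,2}_2$ norm on
$(0,T)\times(x-1,x+1)$ grows at most polynomially in $x$. Consider
\begin{equation}\label{eq:lin}
 \psi_\tau=\mathsf A\psi_{xx}+\mathsf b\psi_x+g,\qquad\psi(0,\cdot)=\psi_0,
\end{equation}
where $\mathsf A$, $1/\mathsf A$, and $\mathsf b$ are bounded Borel functions
and $\mathsf A>0$. We use four standard facts. Except as noted in (L3), their
constants depend only on these bounds and on $T$.

\begin{enumerate}[label=(L\arabic*)]
\item If $g\in L^2(S)$ and $\psi_0\in H^1(\R)$, there is a solution with
$\norm{\psi}_{W^{1,2}_2}\le C(\norm g_2+\norm{\psi_0}_{H^1})$. The estimate
localizes in $x$, with the $L^2$ norm of $\psi$ over a larger interval added on
the right. This follows by testing with $\psi-\psi_{xx}$ and by the method of
continuity; compare \cite[Lemma~3.1]{MiaoH}.

\item The diffusion with generator
$\mathsf A\partial_{xx}+\mathsf b\partial_x$ has a weak solution from each
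$(\tau,x)$. For any such solution and $g\in L^2(S)$,
$\E\int_0^\tau|g(\tau-s,X_s)|\,ds\le C\norm g_2$, and every solution
$\psi\in\mathcal W$ of \eqref{eq:lin} satisfies
\[
 \psi(\tau,x)=\E\Bigl[\psi_0(X_\tau)+\int_0^\tau g(\tau-s,X_s)\,ds\Bigr].
\]
In particular, solutions are unique in $\mathcal W$ \cite[Chapter~2]{K80}.

\item Suppose $\mathsf A$ is sufficiently close, in the uniform norm, to a fixed
bounded Lipschitz function with positive infimum. If $\psi_0=0$ and
$g\in L^2\cap L^6$, then
$\norm\psi_{W^{1,2}_6}+\norm{\psi_x}_\infty\le C\norm g_6$, where $C$ may depend
on that function. This is the $L^6$ theory of \cite[Chapter~IV]{LSU}, combined
with a Neumann series and Sobolev embedding.

\item If $\mathsf b_1,\mathsf b_2$ are bounded, the equation
$\psi_\tau=(\mathsf A\psi_x+\mathsf b_1\psi)_x+\mathsf b_2\psi_x+g$ has a
fundamental solution that is continuous for $\tau'<\tau$ and satisfies
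\begin{equation}\label{eq:gauss}
 \frac{c}{\sqrt{\tau-\tau'}}\,e^{-C|x-x'|^2/(\tau-\tau')}
 \le\Gamma(\tau,x;\tau',x')\le
 \frac{C}{\sqrt{\tau-\tau'}}\,e^{-c|x-x'|^2/(\tau-\tau')} .
\end{equation}
For bounded data, Duhamel's formula represents every weak solution whose local
$L^2$ norms grow at most polynomially \cite{Aronson}.
\end{enumerate}

\subsection{Bounds that do not depend on the menu}
The derivatives $z^V$ and $p^V$ solve the same linear equation. As in Pr\"ufer's
treatment of Sturm--Liouville problems, we use the angle of this pair:
\[
 \zeta^V=z^V+\mathrm ip^V,\qquad
 \theta^V=\arg\zeta^V=\vartheta^V(R^V),\qquad
 \vartheta^V(r)=\arg\bigl(h^V(r)+\mathrm ir\bigr)\in(-\pi,\pi).
\]
The argument is well defined because $h^V(0)>0$. If $u\in V$ is the unique
minimizer of $\ell(\cdot,r)$, then
\begin{equation}\label{eq:vartheta}
 (\vartheta^V)'(r)=\frac{A(u)}{h^V(r)^2+r^2}.
\end{equation}
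Hence $\vartheta^V$ is increasing, and it is bi-Lipschitz on bounded intervals
uniformly in $V$.

\begin{proposition}[Uniform regularity]\label{prop:reg}
Let $V$ be a menu or $V=U$. The following hold on $S$.
\begin{enumerate}[label=(\alph*)]
\item $c\le q^V\le C$ and $|q^V_x|+|z^V_x|+|p^V(\tau,0)|\le C$. Moreover,
$z^V\in\mathcal W$ and $z^V_\tau=L^{u^V}z^V$.
\item $|\zeta^V|\ge c$, $|\theta^V_x|\le C$, $\theta^V\in\mathcal W$, and
\begin{equation}\label{eq:theta}
 \theta^V_\tau=A(u^V)\theta^V_{xx}+b^V\theta^V_x,\qquad|b^V|\le C.
\end{equation}
Under (iii), $\theta^V_x\ge c_O>0$ on $[0,T]\times O$ for every bounded interval
$O$.
\item For $V=U$, the feedback $u^c$ is Lipschitz in $(\tau,x)$, and
$|z_\tau|+|z_{xx}|+|\theta_\tau|+|\theta_{xx}|\le C$. For bounded $O$, both $q$
and $z_x$ lie in $W^{1,2}_2((0,T)\times O)\cap W^{1,2}_6((T/4,T)\times O)$.
\end{enumerate}
\end{proposition}
\begin{proof}
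See Appendix~\ref{app:reg}. For finite $V$ the bounds on $q^V$ are those of
\cite[Proposition~3.1]{Miao}, and we obtain them from (L4) in the same way.
\end{proof}

By (a), we can fix a compact interval $K$ such that, for all $V$ and $\tau$,
$R^V<\kappa(\underline u)$ to the left of $K$ and $R^V>\kappa(\overline u)$ to
its right. Outside $K$, all the optimal feedbacks use the same endpoint action.

\subsection{Occupation densities under an arbitrary rule}
Assume (iii). Let $\Lambda$ be smooth and nondecreasing, with $\Lambda=0$ on $K$
and $\Lambda'=1$ outside a bounded set. Define
\[
 Y(\tau,x)=\theta(\tau,x)+\Lambda(x),\qquad
 \eta=\vartheta\circ\kappa,\qquad [y_-,y_+]=\eta(U).
\]
The map $\eta$ is bi-Lipschitz, and Proposition~\ref{prop:reg} gives
\begin{equation}\label{eq:Y}
 c\le Y_x\le C,\qquad|Y_\tau|+|Y_{xx}|\le C,\qquad
 u^c=\eta^{-1}\bigl(\Pi_{[y_-,y_+]}Y\bigr).
\end{equation}
In the coordinate $y=Y(\tau,x)$, every rounded feedback is therefore independent
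of time. This allows us to control its density, however irregular the rule is.

\begin{lemma}[Gaussian bounds]\label{lem:green}
Assume (iii). Let $Q:U\to U$ be Borel, let $X$ be driven by $Q(u^c)$ from
$(\tau,x)$, and put $y=Y(\tau,x)$. For Borel $g\ge0$,
\[
 \E\int_0^\tau g\bigl(\tau',Y(\tau',X_{\tau-\tau'})\bigr)\,d\tau'
 =\int_0^\tau\!\!\int_\R\Gamma^Q(\tau,y;\tau',y')\,g(\tau',y')\,dy'\,d\tau',
\]
where $\Gamma^Q$ satisfies \eqref{eq:gauss} with constants independent of $Q$.
The kernel $\Gamma^{\mathrm{id}}$ is continuous for $\tau'<\tau$.
\end{lemma}
\begin{proof}
It suffices to treat bounded $g$ with compact support. By (L1) and (L2), the
left side is the $W^{1,2}_2$ solution of
$\psi_\tau=L^{Q(u^c)}\psi+g(\tau,Y)$ with zero initial value. In the variables
$(\tau,y)$ this equation reads
\[
 \psi_\tau=\alpha(y)Y_x^2\psi_{yy}+b\psi_y+g,
\]
where $\alpha=A(Q(u^c))$ depends only on $y$ and $b$ is bounded. Make the
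time-independent bi-Lipschitz change $\omega=\int_0^y dy'/\alpha(y')$. Then
\[
 \psi_\tau=\partial_\omega\bigl(Y_x^2\alpha^{-1}\psi_\omega\bigr)
 +\bigl(b\alpha^{-1}-\partial_y(Y_x^2)\bigr)\psi_\omega+g .
\]
All coefficients are bounded by \eqref{eq:Y}. Apply (L4) and return to $y$. The
Jacobian $1/\alpha$ is continuous when $Q$ is the identity.
\end{proof}

\section{Switching curves and proof of the square law}\label{sec:curves}
Fix a menu. Put $\beta_k=\beta(u_k)$ and
\[
 \kappa_k=\frac{A(u_k)-A(u_{k-1})}{\beta_k-\beta_{k-1}} .
\]
This is the average of $\kappa$ over the $k$th gap with weight $\beta'$. Hence
$\kappa(u_{k-1})<\kappa_k<\kappa(u_k)$ and
$|\kappa_k-\kappa(\hat t_k)|\le C\delta_k^2$.

It\^o's formula for $v^V$ shows that the rounding loss accrues at the rate
$q^V[\ell(Q(u^c),R^V)-h^V(R^V)]$. Since
$\ell(u_k,r)-\ell(u_{k-1},r)=(\beta_k-\beta_{k-1})(\kappa_k-r)$, telescoping
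gives
\begin{equation}\label{eq:loss}
 J^Q-v^V=\E\int_0^Tg^Q(T-s,X_s)\,ds,\qquad
 g^Q=q^V\sum_k(\beta_k-\beta_{k-1})\,|R^V-\kappa_k|\,\1_{M_k},
\end{equation}
where $M_k$ is the symmetric difference of $\{Q(u^c)\ge u_k\}$ and
$\{R^V>\kappa_k\}$. This identity does not need (iii).

Assume (iii) for the rest of the section. Let $s_k(\tau)\in K$ be the unique
point at which $R^V=\kappa_k$, and put
\[
 \xi_k(\tau)=Y(\tau,s_k(\tau))\in(-\pi,\pi),\qquad y_k=\vartheta^V(\kappa_k).
\]
Thus the $k$th switch of the finite problem occurs where its own angle
$\theta^V$ equals $y_k$, and where the continuous angle $\theta$ equals
$\xi_k(\tau)$. We claim that
\begin{equation}\label{eq:yk}
 y_k=\eta(t_k^*).
\end{equation}
Since $\vartheta^V(\kappa(u_j))=\eta(u_j)$, we have $y_k=\eta(t)$ for some
$t\in(u_{k-1},u_k)$. For $j=k-1,k$, consider the linear forms
$(z,p)\mapsto(z+\beta_jp)/A(u_j)$. Both equal one at
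$(h^V(\kappa_k),\kappa_k)$. They therefore agree at the proportional vector
$(h(\kappa(t)),\kappa(t))$, where their values are $1-D(u_j,t)/A(u_j)$. This is
\eqref{eq:tstar}.

\begin{lemma}[Loss as a squared displacement]\label{lem:square}
For every rounding rule there are constants $e_1,\dots,e_N$ such that
\[
 J^Q-v^V\ge c\int_0^{T/2}\sum_k\delta_k\bigl(\xi_k(\tau)-e_k\bigr)^2\,d\tau .
\]
For a threshold rule one may take $e_k=\eta(t_k)$, and then also
\[
 J^Q-v^V\le C\int_0^T(T-\tau)^{-1/2}
 \sum_k\delta_k\bigl(\xi_k(\tau)-e_k\bigr)^2\,d\tau .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Y}, $\{Q(u^c)\ge u_k\}=\{Y\in E_k\}$ for a fixed Borel set $E_k$.
Put $e_k=\pi-|E_k\cap[-\pi,\pi]|$. For $|y|\le\pi$,
Proposition~\ref{prop:reg}(b) gives $|R^V-\kappa_k|\asymp|y-\xi_k|$. The set
$M=(E_k\mathbin\triangle(\xi_k,\infty))\cap[-\pi,\pi]$ has measure at least
$|\xi_k-e_k|$, and $\int_M|y-\xi_k|\,dy\ge|M|^2/4$. By Lemma~\ref{lem:green},
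the occupation density is at least $c$ on $(0,T/2)\times[-\pi,\pi]$. The lower
bound now follows from \eqref{eq:loss}.

For a threshold rule, $M_k$ is the interval between $\xi_k$ and $\eta(t_k)$, and
the density is at most $C(T-\tau)^{-1/2}$.
\end{proof}

The next two propositions say that, in mean square, the switching curves stay
within $C\sigma$ of the levels $y_k$ and move by at least $c\sigma$.

\begin{proposition}[Size of the displacement]\label{prop:upper}
Under Assumption~\ref{ass}, every menu satisfies $(v^V-v)(T,x_0)\asymp\sigma$ and
\[
 \int_0^T(T-\tau)^{-1/2}\sum_k\delta_k\bigl(\xi_k(\tau)-y_k\bigr)^2\,d\tau
 \le C\sigma^2 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{proposition}[The switching curves must move]\label{prop:lower}
Under Assumption~\ref{ass}, for every menu and all real $e_1,\dots,e_N$,
\[
 \int_0^{T/2}\sum_k\delta_k\bigl(\xi_k(\tau)-e_k\bigr)^2\,d\tau\ge c\,\sigma^2 .
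\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The idea of the lower bound is as follows. If the curves did not move, then to
first order $v^V$ would be an affine function of $v$, at each time, wherever
$u^c$ is unsaturated. Over a short horizon, the restriction loss would then
accrue at its full local rate even at the edge of this region. But from the edge
the process spends a fixed fraction of its time in the saturated region, where
restriction costs nothing. The local rate must therefore vanish at both edges,
and the affine relation forces it to vanish in between.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is contained in Proposition~\ref{prop:upper}. Part (b) follows from
Lemma~\ref{lem:square} and Proposition~\ref{prop:lower}. For (c), note that
$|\eta(t_k)-y_k|\asymp|t_k-t_k^*|$ by \eqref{eq:yk}. Lemma~\ref{lem:square},
Proposition~\ref{prop:upper}, and the triangle inequality give the upper bound.
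They also give
\[
 \sum_k\delta_k(t_k-t_k^*)^2\le C(J^Q-v^V)+C\sigma^2,
\]
which together with (b) proves the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:D},
$D(u,t)/a(u)=\frac{\beta'\kappa'}{2a}(t)\,(u-t)^2\,(1+O(|u-t|))$. Hence
$|t_k^*-\hat t_k|\le C\delta_k^2$. Moreover,
$|U|^6N^{-4}\le\sigma^2\le|U|\sum_k\delta_k^5$, by convexity and the
Cauchy--Schwarz inequality. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{The role of the assumptions}\label{sec:scope}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
For nearest rounding, $g^Q$ is bounded and vanishes outside $K$, so we may
assume that $\Delta$ is small. On $M_k$ we have
$|R^V-\kappa_k|\le\varepsilon:=|R^V-R|+C\Delta^2$. The gaps whose indices
satisfy this inequality have total length at most $C(\Delta+\varepsilon)$.
Therefore $g^Q\le C(\Delta+\varepsilon)\varepsilon\1_K$.
Lemma~\ref{lem:rough}, which does not use (iii), gives
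$\norm{\varepsilon\1_K}_\infty\le C\Delta$ and
$\norm{\varepsilon\1_K}_2\le C\Delta^2$. Now apply (L2) to \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
Choose a smooth $\rho$ with $\rho(x)=x$ outside $[3,5]$, $\rho(x)=4+(x-4)^n$
near $4$, and $\rho'>0$ except at $4$. Define $G$ by $G(0)=0$ and
\[
 G'(x)=x\exp\int_0^x\Bigl(\frac1{\rho(s)}-\frac1s\Bigr)ds .
\]
Then $R_G=\rho$. The function $G''$ is positive, and it is constant on each side
of $[3,5]$, so (ii) holds.

Here $\kappa(u)=u^2$. For odd $N$ the middle gap, with index $k$, is
$[2-\Delta/2,2+\Delta/2]$. Thus $\kappa_k=4+\Delta^2/12$, whereas nearest
rounding switches at $R=4$. Consider the box
\[
 P=(0,c_1\lambda^2)\times(4+\lambda/2,\,4+\lambda),\qquad
 \lambda=c_2\Delta^{2/n},\qquad c_1\le1.
\]
For every menu and for $V=U$, we have $|\theta^V_x(0,x)|\le C|x-4|^{n-1}$.
Applying (L2) to \eqref{eq:theta} and using the usual moment bounds, we obtain
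\[
 |\theta^V(\tau,x)-\theta^V(0,x)|\le C\sqrt\tau\,\lambda^{n-1}
 \le C\sqrt{c_1}\,\lambda^n\quad\text{on }P .
\]
Also $\theta^V(0,x)-\vartheta^V(4)\asymp\lambda^n$ there. Fix $c_1$ so small
that $R>4$ on $P$. Then fix $c_2$ so small that $R^V\le4+\Delta^2/24$ on $P$. It
follows that $P\subset M_k$ and $g^Q\ge c\Delta^3\1_P$.

It remains to bound the time spent in $P$. Let $\psi_\tau=L\psi+\1_P$ with zero
initial value. The coefficients of $L$ are Lipschitz, so (L4) gives
$\psi(T,x_0)\ge c|P|$. The coefficients of $L^{Q(u^c)}-L$ are $O(\Delta)$. By
(L1) and (L2), the rounded process therefore satisfies
\[
 \E\int_0^T\1_P(T-s,X_s)\,ds\ge c|P|-C\Delta|P|^{1/2}.
\]
Since $|P|\asymp\Delta^{6/n}$ and $n>3$, the right side is at least
$c\Delta^{6/n}$ for small $\Delta$. Insert this in \eqref{eq:loss}.
\end{proof}

\begin{remark}[Conditions on the coefficients]\label{rem:actuator}
Part (i) cannot simply be dropped from either bound. Take $G(x)=x^2/2$.

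If $U=[-1,1]$, $\beta=u$, $a=1+u^2$, and $V=\{-1,1\}$, only the condition $a'>0$
fails. Both values are even and strictly convex. The optimal and nearest-rounded
feedbacks are both $\operatorname{sign}x$, so the rounding loss is zero.

If $U=[0,1]$, $\beta=0$, and $a=1+u^2(u-\frac12)^2$, then $u^c\equiv\frac12$ is
one optimal feedback, and $v^V=v$ because $0\in V$. On uniform grids with $N$
odd, rounding this feedback to the nearest action loses $(T/32+o(1))\Delta^2$.
The exponent two is thus attained in the full generality of
\cite[Proposition~5.3]{Miao}.
\end{remark}

\section{The production benchmark and operational implications}\label{sec:bench}
The benchmark in \cite[Section~6.1]{Miao} has $U=[\frac12,2]$, $\beta=u$,
$a=0.4+u^2$, and $G=x^2/2$. It satisfies Assumption~\ref{ass}, with
$D(u,t)=(u-t)^2/2$. Equation \eqref{eq:tstar} becomes
\[
 \frac{t_k^*-u_{k-1}}{\sqrt{a(u_{k-1})}}=\frac{u_k-t_k^*}{\sqrt{a(u_k)}} .
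\]
This rule measures the distance to each neighboring action in units of that
action's volatility. Since $\hat t_k-t_k^*\asymp\delta_k^2$,
Theorem~\ref{thm:main} gives, for every menu,
\[
 v^V-v\asymp\sum_k\delta_k^3,\qquad
 \Jn-v^V\asymp\sum_k\delta_k^5,\qquad
 \inf_Q\,(J^Q-v^V)\asymp\Bigl(\sum_k\delta_k^3\Bigr)^2 .
\]
On a uniform grid, tuning the rule can improve only the constant. On an uneven
grid it can improve the order. If one gap has length $\Delta$ and the others are
at most $\Delta^{3/2}$, nearest rounding loses order $\Delta^5$ and the
volatility-weighted rule loses order $\Delta^6$.

The peak relative losses reported in \cite{Miao} for one, two, and four equal
gaps are $3.705\%$, $0.329\%$, and $0.0217\%$. The successive ratios, $11.3$ and
$15.2$, are consistent with the factor $16$ of a fourth-order law. No numerical
result is used in our proofs.

\section{Conclusion}
Under Assumption~\ref{ass}, the advantage of solving the finite-action problem
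over the best fixed rounding rule is comparable to the square of the restriction
loss. On uniform grids the two losses have exact orders four and two. The
positive derivative in the shape condition is needed for the fourth order of
nearest rounding; strict monotonicity of $R_G$ does not suffice. The constant in
Theorem~\ref{thm:main}(b) comes from a compactness argument and is not explicit.
Time-dependent coefficients and time-dependent rounding rules are not covered.

\appendix
\section{Proof of the uniform regularity bounds}\label{app:reg}
We omit the superscript $V$ in Steps 1--3. We shall use the following standard
linearization; compare \cite[Lemma~4.5]{MiaoH}. For two functions $v_1,v_2$, the
difference $\min_VL^uv_1-\min_VL^uv_2$ lies between the values of $L^u(v_1-v_2)$
at the two minimizers. It therefore equals $\bar L(v_1-v_2)$, where $\bar L$ is
a Borel convex combination of the two minimizing generators.

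\emph{Step 1: differentiated equations.}
The control representation and dynamic programming show that the difference
quotients of $v$ in $x$ and in $\tau$ are bounded by $C(1+|x|)$. By the
linearization, they solve equations of the form \eqref{eq:lin} with $g=0$. The
spatial quotients have initial slope at most $\sup G''$, so the local form of
(L1) gives $p\in\mathcal W$.

Freeze the minimizer $u$ at a point. The function $A(u)q-\beta(u)p-z$ is
nonnegative everywhere and vanishes at that point, so its partial derivatives
vanish there whenever they exist. Differentiating in $x$ gives
$p_\tau=L^{u^V}p$ almost everywhere. By (L2) and It\^o's formula for $G'$, we
get $|p(\epsilon,x)-G'(x)|\le C\epsilon$. Hence the time quotients of $v$ also
have bounded initial slope, and $z\in\mathcal W$. Differentiating in $\tau$ now
gives $z_\tau=L^{u^V}z$.

\emph{Step 2: part (a).}
Both $q=p_x$ and $z_x$ are weak solutions of
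\begin{equation}\label{eq:div}
 \psi_\tau=\bigl(A(u^V)\psi_x-\beta(u^V)\psi\bigr)_x .
\end{equation}
Their initial values are $G''$ and $(\min_VL^uG)'$, which are bounded uniformly
in $V$. By (L4), $c\le q\le C$ and $|z_x|\le C$. The identity
$z_x=A(u^V)q_x-\beta(u^V)q$ then bounds $q_x$.

\emph{Step 3: part (b).}
The functions $h^V$ are uniformly Lipschitz and $h^V(0)\ge\min A$. Hence
$|\zeta|=q\,|h^V(R)+\mathrm iR|\ge c$. By Step 2, $|\zeta_x|\le C$. From
$\zeta_\tau=L^{u^V}\zeta$ we obtain
\[
 (\log\zeta)_\tau=L^{u^V}\log\zeta+A(u^V)\bigl((\log\zeta)_x\bigr)^2 .
\]
The imaginary part is \eqref{eq:theta}, with
$b^V=2A(u^V)(\log|\zeta|)_x-\beta(u^V)$. Consequently $\theta_x$ is a bounded
weak solution of $\psi_\tau=(A(u^V)\psi_x+b^V\psi)_x$. Under (iii), its initial
value $(\vartheta^V)'(R_G)R_G'$ is positive, and it is bounded below on bounded
intervals uniformly in $V$. Integrating the lower bound in \eqref{eq:gauss} over
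$|x'-x|\le\sqrt\tau$ proves that $\theta_x\ge c_O$.

\emph{Step 4: part (c).}
Let $V=U$. Since $p_\tau=z_x$ and $p_{xx}=q_x$ are bounded, $q$ is
$\frac12$-H\"older in time. The feedback $u^c$ is a Lipschitz function of $R$
and is constant on each side of $K$. The coefficients of $L$ are therefore
globally H\"older.

The function $h$ is $C^{1,1}$, and it is affine on each side of $\kappa(U)$. By
(ii), $z(0,\cdot)=G''h(R_G)$ has bounded first and second derivatives. Fix
$(\tau,x)$ and put
\[
 \tilde z(\tau',x')=z(\tau',x')-z(0,x)-z_x(0,x)(x'-x).
\]
By (L2), $|\tilde z|\le C\tau$ on $[0,\tau]\times[x-\sqrt\tau,x+\sqrt\tau]$.
Also, $\partial_{\tau'}\tilde z-L\tilde z=-\beta(u^c)z_x(0,x)$ is bounded in a
H\"older norm. The interior Schauder estimate on this cylinder \cite{LSU} gives
$|z_\tau|+|z_{xx}|\le C$ at $(\tau,x)$. Since $q_\tau=z_{xx}$, the feedback is
Lipschitz. The derivatives $\zeta_\tau$ and $\zeta_{xx}$ are now bounded, and
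hence so are $\theta_\tau$ and $\theta_{xx}$.

Finally, $q$ and $z_x$ are bounded and Lipschitz in $x$, and the coefficients of
\eqref{eq:div} are Lipschitz. Each of these functions thus solves
$\psi_\tau=A(u^c)\psi_{xx}+g$ with bounded $g$ and Lipschitz initial value. The
Sobolev assertions follow from (L1) and (L3) after multiplication by cutoff
functions. \qed

\section{Comparison of the two value functions}\label{app:upper}
Let $W=v^V-v$ and $Z=W_\tau$. The linearization of Appendix~\ref{app:reg} gives
\begin{equation}\label{eq:W}
 W_\tau=\bar LW+f,\qquad W(0,\cdot)=0,\qquad f=q\,(h^V-h)(R),
\end{equation}
with $\bar L=\bar A\partial_{xx}-\bar\beta\partial_x$. By \eqref{eq:D},
$0\le f\le C\Delta^2\1_K$. A minimizer of $\ell(\cdot,r)$ over $V$ is within
$\Delta$ of the minimizer over $U$. Also, $|R^V-R|\le C(|W_x|+|W_{xx}|)$ on $K$.
Hence
\begin{equation}\label{eq:coef}
 |\bar A-A(u^c)|+|\bar\beta-\beta(u^c)|
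 \le C\bigl(\Delta+|W_x|+|W_{xx}|\bigr)\1_K .
\end{equation}

\begin{lemma}\label{lem:rough}
Under (i)--(ii), $\norm W_{W^{1,2}_2}\le C\norm f_2\le C\Delta^2$. If $\Delta$
is sufficiently small, then also $|W_x|+|W_{xx}|+|Z|\le C\Delta$.
\end{lemma}
\begin{proof}
The first assertion is (L1), with uniqueness from (L2). It implies
$|W|\le C\Delta^2$. Since $|W_{xxx}|\le C$, interpolation gives
$|W_x|+|W_{xx}|\le C\Delta^{2/3}$. By \eqref{eq:coef}, (L3) applies for small
$\Delta$ and yields $|W_x|\le C\Delta^2$. Interpolating between $W_x$ and
$W_{xxx}$ gives $|W_{xx}|\le C\Delta$, and \eqref{eq:W} then bounds $Z$.
\end{proof}

We now prove Proposition~\ref{prop:upper}. Assume (iii), and let
$\Delta\le\Delta_1$ with $\Delta_1$ small until Step 6.

\emph{Step 1: the value gap.}
Write $f=qF(Y)$, where $F(\eta(t))=\min_jD(u_j,t)$ and $F=0$ outside
$[y_-,y_+]$. On the image of the $k$th gap, $F\le C\delta_k^2$ and
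$|F'|\le C\delta_k$. By \eqref{eq:D} and $\Delta^3\le\sigma$,
\begin{equation}\label{eq:F}
 \int F\,dy\asymp\sigma,\qquad
 \Delta\sup_\tau\norm{f(\tau,\cdot)}_{L^2}\le C\Delta^2\sigma^{1/2}
 \le C\Delta^{1/2}\sigma .
\end{equation}
Lemma~\ref{lem:rough} and \eqref{eq:coef} now give
\begin{equation}\label{eq:Wlin}
 W_\tau=LW+qF(Y)+\mathsf r,\qquad\norm{\mathsf r}_2\le C\Delta^{1/2}\sigma .
\end{equation}
By (L2) and Lemma~\ref{lem:green}, in the variables $(\tau,y)$,
\begin{equation}\label{eq:pot}
 W(\tau,y)=\int_0^\tau\!\!\int\Gamma^{\mathrm{id}}(\tau,y;\tau',y')\,
 q(\tau',y')F(y')\,dy'\,d\tau'+O(\Delta^{1/2}\sigma).
\end{equation}
Thus $W(T,x_0)\asymp\sigma$ when $\Delta_1$ is small.

\emph{Step 2: a corrector.}
We remove the oscillating source by a corrector, as in homogenization
\cite{BLP}. Regard $A(u^c)$ as a function of $y$. Let $\Psi''=F/A(u^c)$, with
$\Psi=0$ to the left of $y_-$. Then $|\Psi|+|\Psi'|\le C\sigma$ on bounded sets.
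Fix $\chi\in C_c^\infty(\R)$ equal to one on $K$, and put
\[
 m=\chi q/Y_x^2,\qquad\widetilde W=W+m\Psi(Y),\qquad
 \mathsf M=\1_{\operatorname{supp}\chi}+|m_\tau|+|m_{xx}| .
\]
The function $m$ does not depend on $V$. Since
$\theta_x=(zq-pz_x)/|\zeta|^2$, it is a smooth function of $(x,p,z,q,z_x)$. By
Proposition~\ref{prop:reg}(c), $m$ and $m_x$ are bounded, and
$\mathsf M\in L^2(S)\cap L^6((T/4,T)\times\R)$. As
$mY_x^2\Psi''(Y)=f/A(u^c)$, we have
\[
 \widetilde W_\tau-\bar L\widetilde W
 =\Bigl(1-\frac{\bar A}{A(u^c)}\Bigr)f+O(\sigma)\mathsf M=O(\sigma)\mathsf M .
\]
The last step uses that the term containing $f$ is $O(\Delta^3)\1_K$. Also,
$\norm{\widetilde W(0,\cdot)}_{H^1}\le C\sigma$. By (L1),
\begin{equation}\label{eq:Wt}
 \norm{\widetilde W}_{W^{1,2}_2}\le C\sigma .
\end{equation}
In particular $\norm{\widetilde W}_6\le C\sigma$. Apply (L3) to $\widetilde W$
times a cutoff in time that vanishes on $[0,T/4]$ and equals one on $[T/2,T]$.
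Both first derivatives of $m\Psi(Y)$ are $O(\sigma)\mathsf M$, so
\begin{equation}\label{eq:Zsmall}
 \norm{\,|Z|+|W_x|\,}_2+\norm{\,|Z|+|W_x|\,}_{L^6((T/2,T)\times\R)}\le C\sigma .
\end{equation}

\emph{Step 3: the angle difference.}
Put $\Theta=\theta^V-\theta$ and
\[
 \wn{g}^2=\int_0^T(T-\tau)^{-1/2}\norm{g(\tau,\cdot)}_{L^2(K)}^2\,d\tau .
\]
For $x\in K$, the values $\zeta$ and $\zeta^V=\zeta+Z+\mathrm iW_x$ lie in a
fixed compact subset of $\mathbb C\setminus(-\infty,0]$. Therefore, on $K$,
\begin{equation}\label{eq:Theta}
 \Theta=\frac{zW_x-pZ}{|\zeta|^2}+O\bigl(\Delta(|Z|+|W_x|)\bigr),\qquad
 |\Theta_x|\le C\bigl(|Z_x|+|Z|+|W_x|+f\bigr).
\end{equation}
For the second estimate we used
$\Theta_x=\operatorname{Im}(\zeta^V_x/\zeta^V-\zeta_x/\zeta)$ and eliminated
$W_{xx}$ by \eqref{eq:W}. H\"older's inequality and \eqref{eq:Zsmall} give
\begin{equation}\label{eq:Thetasmall}
 \wn Z+\wn{W_x}+\wn\Theta\le C\sigma .
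\end{equation}

\emph{Step 4: the derivative of the angle difference.}
The cells
\[
 I_k(\tau)=\{x:\eta(u_{k-1})<\theta^V(\tau,x)<\eta(u_k)\}\subset K
\]
are intervals of length comparable to $\delta_k$, and $s_k(\tau)\in I_k(\tau)$.
The actions $u^V$ and $\eta^{-1}(\Pi_{[y_-,y_+]}\theta^V)$ both lie in
$[u_{k-1},u_k]$ on $I_k$, and they agree outside the cells. Hence
$|u^V-u^c|\le\sum_k\delta_k\1_{I_k}+C|\Theta|\1_K$, and
$\norm{u^V-u^c}_2\le C\sigma^{1/2}$. Now
\[
 Z_\tau=L^{u^V}Z+(L^{u^V}-L)z,\qquad Z(0,\cdot)=f(0,\cdot),
\]
and $\norm{f(0,\cdot)}_{H^1}\le C\sigma^{1/2}$. Since $z_x$ and $z_{xx}$ are
bounded, (L1) gives $\norm Z_{W^{1,2}_2}\le C\sigma^{1/2}$.

Let $\mathcal N(\tau)=\norm{Z_x(\tau,\cdot)}_{L^2(K)}^2$. Then
$\mathcal N\le C\sigma$ for all $\tau$. The interpolation inequality
$\mathcal N\le C\norm Z_{L^2(K)}\norm Z_{H^2(K)}$ and \eqref{eq:Zsmall} also give
\[
 \norm{\mathcal N}_{L^1(0,T)}+\norm{\mathcal N}_{L^{3/2}(T/2,T)}
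 \le C\sigma^{3/2}.
\]
Split the time integral at $T-\epsilon$, where $\epsilon=\sigma^{3/4}$. This
yields
\[
 \wn{Z_x}^2\le C\bigl(\epsilon^{1/2}\sigma+\epsilon^{-1/6}\sigma^{3/2}\bigr)
 \le C\sigma^{11/8}.
\]
Since $\Delta^{15/16}\le\sigma^{5/16}$, we conclude from \eqref{eq:F},
\eqref{eq:Theta}, and \eqref{eq:Thetasmall} that
\begin{equation}\label{eq:Thetax}
 \Delta\,\wn{\Theta_x}\le C\Delta^{1/16}\sigma .
\end{equation}

\emph{Step 5: evaluation on the switching curves.}
By definition, $\Theta(\tau,s_k(\tau))=y_k-\xi_k(\tau)$. Integrating $\Theta_x$
from $s_k$ within each cell gives
\begin{equation}\label{eq:trace}
 \sum_k\int_{I_k(\tau)}\bigl|\Theta-(y_k-\xi_k)\bigr|^2\,dx
 \le C\Delta^2\norm{\Theta_x(\tau,\cdot)}_{L^2(K)}^2 .
\end{equation}
The integral in Proposition~\ref{prop:upper} is therefore at most
$C(\wn\Theta^2+\Delta^2\wn{\Theta_x}^2)\le C\sigma^2$.

\emph{Step 6: coarse menus.}
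If $\Delta>\Delta_1$, then $\sigma\asymp1$. The upper bounds hold because $W$,
$\xi_k$, and $y_k$ are bounded. Repeated bisection gives a menu $V'\supset V$
with mesh in $(\Delta_1/2,\Delta_1]$. By Step 1, $v^V-v\ge v^{V'}-v\ge c$ at
$(T,x_0)$. \qed

\section{Motion of the switching curves}\label{app:lower}
We prove Proposition~\ref{prop:lower}.

\emph{Step 1: menus with a large gap.}
Fix $\epsilon>0$ and suppose that $\delta_k\ge\epsilon$ for some $k$. In this
step constants may depend on $\epsilon$. By \eqref{eq:vartheta} and $a'>0$, the
derivative of $\vartheta^V$ jumps upward at $\kappa_k$ by at least $c$. On each
side of $\kappa_k$, the function $h^V$ is affine on an interval of length at
least $c$. Since $\theta^V$ is bounded, for all real $d$,
\[
 \theta^V(0,s_k(0)+d)=y_k+j_0d+j_1d^++O(d^2),\qquad|j_0|\le C,\quad j_1\asymp1 .
\]
Apply (L2) to \eqref{eq:theta}. For small $\tau$, the increment $d$ of the
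associated diffusion satisfies $|\E d|+\E d^2\le C\tau$. The
Burkholder--Davis--Gundy inequality also gives $\E d^+\asymp\sqrt\tau$. Hence
$\theta^V(\tau,s_k(0))-y_k\asymp\sqrt\tau$. Since $\theta^V_x\asymp1$ on $K$,
this means that $s_k(0)-s_k(\tau)\asymp\sqrt\tau$. By \eqref{eq:Y},
\[
 \xi_k(0)-\xi_k(\tau)\asymp\sqrt\tau,\qquad0<\tau\le\tau_0,
\]
where $\tau_0>0$ depends on $\epsilon$ but not on the menu. It follows that
$\int_0^{T/2}(\xi_k-e_k)^2\,d\tau\ge c$ for every $e_k$.

\emph{Step 2: a limit of fine menus.}
Suppose that the proposition fails. Then there is a sequence of menus and
numbers $e_k$ along which
\begin{equation}\label{eq:contra}
 \int_0^{T/2}\sum_k\delta_k(\xi_k-e_k)^2\,d\tau=o(\sigma^2).
\end{equation}
By Step 1, $\Delta\to0$. Using \eqref{eq:F} and \eqref{eq:Wt}, pass to a
subsequence such that
\begin{itemize}
\item $\sigma^{-1}F\,dy$ converges weakly to a \emph{nonzero} finite measure
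$\mu\ge0$ on $[y_-,y_+]$;
\item $\widetilde W/\sigma$ converges weakly in $W^{1,2}_2(S)$ to some
$\tilde w$;
\item $\Psi/\sigma$ converges locally uniformly to a convex Lipschitz function
$\Psi_\infty$.
\end{itemize}
Then $W/\sigma$ converges to $w=\tilde w-m\Psi_\infty(Y)$ locally uniformly,
and, by \eqref{eq:Zsmall}, weakly in $H^1(S)$. The functions $\tilde w$ and $m$
belong to $C([0,T];H^1)$. The function $Y_x$ is continuous, and $\Psi_\infty'$
is bounded and continuous outside a countable set. By dominated convergence,
$w\in C([0,T];H^1)$. Since $w(0,\cdot)=0$,
\begin{equation}\label{eq:init}
 \norm{w_x(\tau,\cdot)}_{L^2}\to0\qquad\text{as }\tau\downarrow0 .
\end{equation}
Passing to the limit in \eqref{eq:pot} gives
\begin{equation}\label{eq:potlim}
 w(\tau,y)=\int_0^\tau\!\!\int\Gamma^{\mathrm{id}}(\tau,y;\tau',y')\,
 q(\tau',y')\,\mu(dy')\,d\tau' .
\end{equation}
Let $\Omega=(0,T/2)\times(y_-,y_+)$ in the variables $(\tau,y)$. Below,
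subscripts $\tau$ and $x$ still denote derivatives in the original variables.
Since $\kappa>0$, we have $p=qR\ge c$ on $\Omega$.

\emph{Step 3: the limiting angle difference is stationary.}
Let $\varphi\in C_c^\infty(\Omega)$ satisfy $\int\varphi(\tau,y)\,d\tau=0$ for
all $y$. The substitution $y=\theta^V(\tau,x)$ shows that, for every $k$,
\[
 \int_0^{T/2}\!\!\int_{I_k(\tau)}\varphi(\tau,\theta^V)\,\theta^V_x\,dx\,d\tau=0 .
\]
By \eqref{eq:Thetax}, \eqref{eq:trace}, and \eqref{eq:contra}, the function
$\sum_k(\Theta-y_k+e_k)\1_{I_k}$ has $L^2$ norm $o(\sigma)$ over $\tau<T/2$.
Therefore
\[
 \iint\frac\Theta\sigma\,\varphi(\tau,\theta^V)\,\theta^V_x\,dx\,d\tau\to0 .
\]
On $K$, $\Theta\to0$ uniformly, and $\Theta_x\to0$ in $L^2$ by
\eqref{eq:Thetax}. Hence
$\varphi(\tau,\theta^V)\theta^V_x\to\varphi(\tau,Y)Y_x$ strongly in $L^2$. By
\eqref{eq:Theta}, $\Theta/\sigma$ converges weakly to
$(zw_x-pw_\tau)/|\zeta|^2$. This limit is thus orthogonal in $L^2(\Omega)$ to
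every such $\varphi$, so it depends only on $y$. The factor
$|\zeta|^2/(pq)=(h(R)^2+R^2)/R$ also depends only on $y$. We conclude that
\begin{equation}\label{eq:stat}
 pw_\tau-zw_x=pq\,\nu(Y)\quad\text{on }\Omega
\end{equation}
for some $\nu\in L^2(y_-,y_+)$.

\emph{Step 4: $w$ is an affine function of $v$.}
Write $A$ and $\beta$ for their values at $u^c$. From \eqref{eq:Wlin} and
$z=Aq-\beta p$,
\[
 \Bigl(\frac{W_x}p\Bigr)_x
 =\frac1{AR}\Bigl(\frac{pW_\tau-zW_x}{pq}-F(Y)\Bigr)-\frac{\mathsf r}{Ap}
 \quad\text{on }\Omega .
\]
Here $AR$ is a positive continuous function of $y$ alone. Let
$\varphi\in C_c^\infty(y_-,y_+)$. Multiply by $\sigma^{-1}\varphi(Y)Y_x$ and by a
test function of time, integrate, and pass to the limit. By \eqref{eq:stat}, for
almost every $\tau<T/2$,
\[
 -\int\frac{w_x}p\,\bigl(\varphi(Y)Y_x\bigr)_x\,dx
 =\int\frac\varphi{AR}\,\bigl(\nu\,dy-\mu(dy)\bigr).
\]
The right side is independent of $\tau$. The left side tends to zero as
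$\tau\downarrow0$, by \eqref{eq:init} and \eqref{eq:Y}. Both sides therefore
vanish. Consequently $\mu=\nu\,dy$ on $(y_-,y_+)$, and $w_x/p$ is independent of
$x$ on $\Omega$. Thus
\begin{equation}\label{eq:affine}
 w=\gamma_1(\tau)\,v+\gamma_0(\tau)\quad\text{on }\overline\Omega .
\end{equation}
In the variables $(\tau,y)$, the function $w$ is continuous and lies in
$H^1(\Omega)$, while $v$ is Lipschitz with $\partial_yv\ge c$. Solving
\eqref{eq:affine} at two typical levels of $y$ shows that
$\gamma_0,\gamma_1\in H^1(0,T/2)$ and $\gamma_0(0)=\gamma_1(0)=0$. Substitution
in \eqref{eq:stat} gives
\begin{equation}\label{eq:rigid}
 q(\tau,y)\,\nu(y)=\gamma_1'(\tau)\,v(\tau,y)+\gamma_0'(\tau)
\end{equation}
almost everywhere. Fixing a typical $\tau$ shows that $\nu$ has a continuous
version on $[y_-,y_+]$. Fixing two typical levels shows that $\gamma_0'$ and
$\gamma_1'$ have continuous versions on $[0,T/2]$. With these versions,
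\eqref{eq:rigid} holds throughout $\overline\Omega$, and $\nu\ge0$.

\emph{Step 5: contradiction at the saturation boundaries.}
By \eqref{eq:affine} and \eqref{eq:rigid},
\begin{equation}\label{eq:edge}
 w(\tau,y_\pm)=\tau\,q(0,y_\pm)\,\nu(y_\pm)+o(\tau)
 \qquad\text{as }\tau\downarrow0 .
\end{equation}
If $\mu$ had an atom at $y_\pm$, then \eqref{eq:potlim} and \eqref{eq:gauss}
would give $w(\tau,y_\pm)\ge c'\sqrt\tau$ for some $c'>0$. This contradicts
\eqref{eq:edge}, so $\mu=\nu\1_{[y_-,y_+]}\,dy$.

The measure $\tau^{-1}\Gamma^{\mathrm{id}}(\tau,y_\pm;\tau',y')\,dy'\,d\tau'$ on
$(0,\tau)\times\R$ has total mass one. By \eqref{eq:gauss}, it concentrates at
$(0,y_\pm)$ as $\tau\downarrow0$, and it gives mass at least $c$ to the set
$\{y'\notin[y_-,y_+]\}$. Hence \eqref{eq:potlim} implies
\[
 w(\tau,y_\pm)\le(1-c)\,\tau\,q(0,y_\pm)\,\nu(y_\pm)+o(\tau).
\]
Comparison with \eqref{eq:edge} shows that $\nu(y_-)=\nu(y_+)=0$. Since
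$v(\tau,y_-)<v(\tau,y_+)$, equation \eqref{eq:rigid} at these two levels forces
$\gamma_1'=\gamma_0'=0$. Then $\nu\equiv0$ and $\mu=0$, contrary to Step 2. \qed

\end{document}
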